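# Preset Step Sizes Let Distributed Gradient Ascent Reach Near-Global Optima of Smooth Objectives in Smoothed Polynomial Time on a Fixed Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boosting methods escape the local optima of a multi-agent objective by replacing its gradient with another direction. We show that step sizes alone can do this, even if they are all chosen before the objective is known. Fix a connected network of $N\ge3$ agents with unconstrained states in $\mathbb R^m$. For every $\varepsilon$ we construct a random table of $\mathrm{poly}(1/\varepsilon)$ small signed step sizes with the following property. Take any smooth sum of neighborhood objectives whose derivatives up to a fixed order are bounded by one, and add a random trigonometric perturbation of size at most $\varepsilon$. With probability at least $1-\varepsilon$, plain distributed gradient ascent with this table ends at most $\varepsilon$ below the best value within distance $1/\varepsilon$ of the initial state. For a generic objective the perturbation can be omitted, and the length is polynomial in $1/\varepsilon$ and a bound on a condition number. The agents use no function values and no memory beyond their states and a clock. Inverse-polynomial precision suffices. The exponents depend on $m$ and the network and are very large, so the result describes the power of step sizes and is not a practical algorithm.

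## I. Introduction

In cooperative optimization, several agents adjust their own states to maximize a shared objective. The simplest distributed method lets each agent move along its partial gradient by a scalar step size. For a non-convex objective this method is expected to end at a local optimum. The usual remedies change the method by adding (i) noise, (ii) new search directions, or (iii) a record of past values. This paper asks whether any of them is necessary.

### A. Literature Review

With standard step sizes, gradient methods almost always avoid strict saddle points [4], [5], but local optima still attract them. Global guarantees typically rely on noise, as in simulated annealing [6] and stochastic gradient descent with a decaying learning rate [7], or on interactions within a swarm [8].

Unusual step sizes are known to accelerate convex optimization [9] and the search for stationary points [10]. The closest work is that of Shugart and Altschuler [11]. They make gradient descent-ascent converge on convex-concave problems using preset, player-specific and sometimes negative steps, and they interpret the effect through Lie brackets. These results do not select among the local optima of a non-convex function.

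Steering many systems with one open-loop input is the subject of ensemble control. Khaneja and Li [12] combine brackets with polynomial approximation for this purpose. Agrachev, Baryshnikov and Sarychev [13] prove approximate controllability of nonlinear ensembles under a density hypothesis on the brackets. In our setting the ensemble is an infinite-dimensional set of objectives, the richness of the brackets has to be proved, and the input must have polynomial length.

### B. Background work

Sun, Cassandras and Gokbayrak [2] introduced *boosting functions* for the coverage problem of [3]. At a local optimum, the agents temporarily follow a transformed gradient and then compare the resulting objective value with the old one. Welikala and Cassandras [1] gave a distributed version in which each agent selects its own variable step size, by a formula that can return either sign. There, boosting supplies exploration, the step sizes serve convergence to stationary points, and the final point is in general only locally optimal. They leave open the design of boosting functions that do not depend on the application.

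### C. Contributions

For a fixed connected network of at least three agents, unconstrained states, and objectives with sufficiently many bounded derivatives, we prove the following.

(i) A large class of boosted gradients can be followed, up to a change of speed, by ordinary gradient steps with preset sizes. The overhead is polynomial (Theorem 1).

(ii) A random preset table of polynomial length reaches a near-global optimum of every objective with a given condition number (Theorem 2).

(iii) After a small random perturbation, every such smooth objective has a polynomially bounded condition number with high probability (Theorem 3). This is a smoothed analysis in the sense of [18].

The derivatives of a smooth objective at one point say nothing about a distant peak. The iteration must therefore explore and remember, and it does so by storing data in the low-order digits of functions of the state. Computing with digits is a familiar idea in dynamical systems [16]. Abbe and Sandon [17] make stochastic gradient descent simulate algorithms by designing the model being trained. Here the objective is given, and only the step sizes are designed. Our algebraic tool, Lemma 1, comes from Razmyslov's work on identities of vector fields [14]. We include a proof and claim no novelty for it.

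### D. Organization

Section II formulates the problem. Section III contains the analysis and the main theorems. Section IV treats coverage control, and Section V concludes.

## II. Problem formulation

Let $\mathcal G$ be a connected graph on $N\ge3$ agents, with closed neighborhoods $\bar B_i$. Agent $i$ has state $s_i\in\mathbb R^m$, and $\bar s_i=(s_j)_{j\in\bar B_i}$. Put $n=mN$. The global state is written $s$, or $x=(x_1,\dots,x_n)$ in scalar coordinates. The objective is
$$H(s)=\sum_{i=1}^N H_i(\bar s_i).\tag{1}$$
For the complete graph this form is no restriction.

Throughout, constants $C$ and polynomials "poly" depend only on $m$ and $\mathcal G$, and may change between occurrences. The integer $r=r(m,\mathcal G)$ below is fixed by the proof.

**Assumption 1.** $H$ is smooth, has the form (1), and its partial derivatives of orders $1,\dots,r$ are bounded by $2$ on $\mathbb R^n$.

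### A. Distributed gradient ascent with preset step sizes

The agents iterate
$$s_{i,k+1}=s_{i,k}+\beta_{i,k}\nabla_iH(s_k)+e_{i,k}.\tag{2}$$
Agent $i$ obtains $\nabla_iH=\sum_{j\in\bar B_i}\partial H_j/\partial s_i$ from its neighbors. The term $e_k$ models round-off and may be zero. It may depend on $H$, on $s_0$ and on the step sizes up to iteration $k$.

A *table* is a finite array $(\beta_{i,k})$ that depends neither on $H$ nor on $s_0$. It achieves a property at *cost* $K$ if it has at most $K$ iterations and the property holds whenever all $\|e_k\|\le1/K$.

### B. Escaping local optima using Lie brackets

Let $X_i$ be the vector field whose $i$th block is $\nabla_iH$ and whose other blocks vanish. We write $e^{tY}$ for the flow of a field $Y$, and $(\mathrm{ad}\,Y)Z=[Y,Z]=(DZ)Y-(DY)Z$. Short forward and backward steps by two agents produce a net motion along $[X_i,X_j]$. The Lie algebra $\mathfrak g$ generated by the $X_i$ will be our source of boosted gradients.

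We regard its elements as formulas that are valid for all $H$. Let $\mathcal R$ be the real polynomial ring in the symbols $H_\alpha=\partial^\alpha H$, where $\alpha\ne0$ involves only agents of a single closed neighborhood. All other derivatives of (1) vanish. The fields in $\mathfrak g$ have coefficients in $\mathcal R$ and act on $\mathcal R$ by the chain rule. The *$q$-jet* of $H$ at a point is the list of these $H_\alpha$ with $|\alpha|\le q$.

### C. Success criterion

For $0<\varepsilon\le1/2$, we want the final state $s_{\rm end}$ of (2) to satisfy
$$H(s_{\rm end})\ \ge\ \max_{\|s-s_0\|\le1/\varepsilon}H(s)-\varepsilon.\tag{3}$$
This is global $\varepsilon$-optimality as soon as the ball contains a global maximizer.

## III. Convergence analysis through preset step sizes

### A. Multiplication by means of brackets

**Lemma 1.** There is a real multilinear noncommutative polynomial $\Omega$ such that, for all smooth fields on $\mathbb R^n$,
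$$\Omega(\mathrm{ad}\,Y_1,\dots,\mathrm{ad}\,Y_k)Z=\omega(Y_1,\dots,Y_k)\,Z.\tag{4}$$
Here the scalar function $\omega$ is a multilinear expression in the derivatives of the $Y_l$ of order at most two. At any point, its differentials span the cotangent space as the $Y_l$ vary.

*Proof:* **Step 1.** Let $\mathfrak u=\mathfrak{su}(n+1)$, of dimension $d=n^2+2n$, with inner product $\langle a,b\rangle=-\mathrm{tr}(\mathrm{ad}\,a\,\mathrm{ad}\,b)$. Call a multilinear map $\mathfrak u^k\to\mathrm{End}(\mathfrak u)$ *expressible* if it is a polynomial in the operators $\mathrm{ad}$ of its arguments. We construct a nonzero expressible map whose arguments split into groups of size $d$ and which is alternating in each group.

For a basis $z_1,\dots,z_d$ the operators $\mathrm{ad}\,z_l$ are independent, so their antisymmetrized tensor product is nonzero. Hence
$$\sum_\pi\mathrm{sgn}(\pi)\,M_0\,\mathrm{ad}\,z_{\pi(1)}\,M_1\cdots\mathrm{ad}\,z_{\pi(d)}\,M_d\ne0$$
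for suitable matrix units $M_l$. The adjoint representation is absolutely irreducible, so by Burnside's theorem products of operators $\mathrm{ad}$ span $\mathrm{End}(\mathfrak u)$. This gives a nonzero expressible map $F(z;y_1,\dots,y_p)$ that is alternating in $z$. Since the operators $\mathrm{ad}$ are skew, $G=F(z';y')^*F(z;y)$ is also expressible.

Replacing $z_l$ by $-[a,[b,z_l]]$ and summing over $l$ multiplies any map alternating in $z$ by the trace $\langle a,b\rangle$. We can therefore trade a pair of arguments $y_l,y'_l$ for two new groups $a,b$, by forming the expressible map
$$\sum_{u,v=1}^d\mathrm{cof}_{uv}\big(\langle a_i,b_j\rangle\big)\;G\big|_{y_l=a_u,\;y'_l=b_v}.$$
It is alternating in $a$ and in $b$: entry by entry, it is the derivative at $t=0$ of $\det\big(\langle a_u,b_v\rangle+tG(a_u,b_v)\big)$.

Do this for all pairs, and set every group equal to an orthonormal basis. The value is the sum of $F^*F$ over all choices of the $y_l$ from that basis, which is nonzero. Antisymmetrize the resulting polynomial in each group and call it $T$. By complexification, $T$ is also nonzero on $\mathfrak{sl}_{n+1}(\mathbb R)$, the algebra of projective vector fields on $\mathbb R^n$.

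**Step 2.** Give the monomial field $x^\alpha\partial_a$ the weight $|\alpha|-1$. Weights add under brackets, and only weight $-1$ is nonzero at the origin. There are $n$ monomial fields of weight $-1$ and $n^2$ of weight $0$. So $d$ distinct monomial fields have total weight at least zero, with equality only if each has weight at most one.

By multilinearity and Taylor expansion, $T(\mathrm{ad}\,Y)Z$ at the origin therefore involves only $Z(0)$ and the derivatives of the $Y_l$ of order at most two. By translation, $T(\mathrm{ad}\,Y)$ is multiplication by a matrix function, and this function is not always zero.

**Step 3.** The span of these matrices is invariant under conjugation. It therefore consists of the scalars, in which case we take $\Omega=T$, or it contains all traceless matrices. In the second case, products of two such matrices span all matrices. There is a multilinear polynomial whose values on $n\times n$ matrices are scalar and not always zero [15]. Substituting a product of two fresh copies of $T$ for each of its variables gives $\Omega$.

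Finally, the span of the differentials $d\omega$ at the origin is invariant under linear changes of coordinates. If it were zero, every $\omega(Y)$ would be constant, by translation. This is impossible for compactly supported fields with $\omega(Y)\not\equiv0$. ∎

Let $\mathcal A\subset\mathcal R$ be the algebra generated by the constants and the functions $\omega(w_1,\dots,w_k)$ with $w_l\in\mathfrak g$. Applying $\mathrm{ad}\,w$ to (4) gives $w\,\omega(Y)=\sum_l\omega(\dots,[w,Y_l],\dots)$. Hence
$$\phi w\in\mathfrak g\quad\text{and}\quad w\phi\in\mathcal A\qquad(\phi\in\mathcal A,\ w\in\mathfrak g).\tag{5}$$

### B. The information carried by $\mathcal A$

**Lemma 2.** Each of the following holds at some point for some polynomial of the form (1).

(a) $\det(w_a\phi_b)\ne0$ for some $w_1,\dots,w_n\in\mathfrak g$ and $\phi_1,\dots,\phi_n\in\mathcal A$.

(b) For a given $i$, the fields $X_j$, $j\ne i$, and their brackets span all $n-m$ directions outside block $i$.

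(c) The only symmetric matrices $g_1,\dots,g_N$ with $g_i\nabla^2_{ij}H=\nabla^2_{ij}H\,g_j$ for all $i\ne j$ are $g_1=\dots=g_N=cI$.

*Proof:* For (c), put identity blocks on the edges of a spanning tree. Put a nilpotent Jordan block on one pair at distance two in the tree. Then all $g_i$ coincide, and a symmetric matrix commuting with a Jordan block is scalar.

Next let $A=A_0+\tau A_1$ with small $\tau>0$. Here $A_0$ is positive and diagonal, and the differences between its distinct diagonal positions are nonzero and pairwise distinct. The matrix $A_1$ has ones in the blocks of adjacent agents and zeros elsewhere. The eigenvalues of $A$ inherit these properties of $A_0$.

Let $\Pi_i$ project onto block $i$. The Lie algebra generated by the matrices $\Pi_iA$ contains $A$. In an orthonormal eigenbasis of $A$, it therefore contains every off-diagonal matrix unit at whose position some $\Pi_i$ has a nonzero entry. These positions form a connected graph. Otherwise a proper nonzero subspace would be invariant under $A$ and all $\Pi_i$, hence under $A_0=\sum_i\Pi_iA\Pi_i$ and $A_1$, which is impossible. As $\mathrm{tr}A\neq0$, the algebra is $\mathfrak{gl}_n$.

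The agents other than $i$ remain connected if any two members of a closed neighborhood are regarded as adjacent. Applying the same construction to them proves (b).

For (a), take $H=\frac12x^TAx+\|s_1\|^2x_c$, where $x_c$ is a coordinate of a neighbor of agent 1. Let $L_k$ be the space of homogeneous fields of degree $k$. Let $M_k\subset L_k$ consist of the degree-$k$ parts of those fields of $\mathfrak g$ that are $O(\|x\|^k)$. Then $M_1=L_1$ and $[M_j,M_k]\subset M_{j+k-1}$.

Under $\mathfrak{gl}_n$, the space $L_k$ is the sum of two non-isomorphic irreducible modules: the divergence-free fields and the radial fields $l(x)x$ [19]. So $M_k=L_k$ once $M_k$ contains a field of neither kind.

Write $X_1=Bx+b$, with $B=\Pi_1A$ and $b\in L_2$. Bracketing it with a field $x+\varphi+O(\|x\|^3)$ of $\mathfrak g$, where $\varphi\in L_2$, shows that
$$\chi=b+B\varphi-(D\varphi)Bx\in M_2.$$
On $\ker B$ we have $\mathrm{div}\,\chi=\mathrm{div}\,b=2mx_c$. This is not identically zero there, because $\ker B$ is a graph over the coordinates outside block 1. For $x\in\ker B\setminus\{0\}$, the vector $\chi(x)$ lies in block 1 and $x$ does not. If $\chi=l(x)x$, then $l$, and with it $\mathrm{div}\,\chi=(n+1)l$, would vanish on $\ker B$. Thus $M_2=L_2$. Inductively $M_{k+1}$ contains $[x_1^2\partial_1,x_2^k\partial_1]=-2x_1x_2^k\partial_1$, so $M_k=L_k$ for all $k$.

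Consequently $\mathfrak g$ contains the fields $x_1x^\alpha\partial_a$, $|\alpha|\le3$, up to remainders of arbitrarily high order. At $(t,0,\dots,0)$, the determinant of the 3-jets of these monomial fields is a nonzero multiple of a power of $t$. So for small $t\ne0$, the algebra $\mathfrak g$ realizes every 3-jet of a field at that point. Now (a) follows from the last assertion of Lemma 1. ∎

Conditions that fail on a hypersurface would be of no use to us, since a search path cannot avoid a hypersurface. The next lemma removes this obstacle.

**Lemma 3.** For every nonzero $f\in\mathcal R$, some finite set of the polynomials $X_{i_1}\cdots X_{i_k}f$, $k\ge0$, has a common zero set of codimension at least two.

*Proof:* Let $p$ be an irreducible factor of $f$. Choose a closed neighborhood $\bar B$ containing the agents of a highest-order variable of $p$. Choose a coordinate $a$ of an agent $i\in\bar B$ such that $p$ is not proportional to $\partial_aH$. Among the highest-order variables of $p$ supported in $\bar B$, take $H_\alpha$ with $\alpha_a$ largest.

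The variable $\partial_aH_\alpha$ does not occur in $p$. Its coefficient in $X_ip$ is $\partial_aH\cdot\partial p/\partial H_\alpha$, which $p$ does not divide. So $p\nmid X_ip$, and if $p$ has multiplicity $e$ in $f$, then $p\nmid X_i^ef$. Doing this for each $p$ gives finitely many polynomials which, together with $f$, have no common factor. ∎

Given lists $W$ of fields and $U^0$ of functions, call $\mathcal V=(W,DW,dU^0)$ the *view* at a point. A linear map $S$ acts on views by
$$S\mathcal V=(SW,\ S\,DW\,S^{-1},\ dU^0S^{-1}).$$
The *normalized view* $\bar{\mathcal V}$ is obtained with $S=I/\|\nabla H\|$. A *similarity* is a positive multiple of an orthogonal map.

**Lemma 4.** There are fields $W=(W_1,\dots,W_P)$ in $\mathfrak g$, beginning with $X_1,\dots,X_N$, and functions $U=(u_1,\dots,u_M)$ in $\mathcal A$, with an initial segment $U^0$, that have the following properties. They and their first derivatives depend only on the $q$-jet of $H$, for some $q$. The entries of the matrix $dU^0\,W$ are linear combinations of the $u_j$. Outside a real algebraic set $\mathcal Z$ of $q$-jets of codimension at least two:

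(i) $dU^0\,W$ has rank $n$, and $\nabla H$, $du_1\wedge du_2$ and all $du_j$ are nonzero, where $u_1,u_2$ belong to $U^0$;

(ii) two jets with the same value of $U$ have the same normalized view, up to an orthogonal map.

*Proof:* The linear span of the determinants in Lemma 2(a) is stable under each $X_i$, because $X_i(w\phi)=[X_i,w]\phi+w(X_i\phi)$. By Lemma 3, finitely many of these determinants $J$ vanish simultaneously only in codimension at least two. Let $W$ consist of the $X_i$ and the fields occurring in them.

Let $f\neq0$ be a product of minors whose nonvanishing implies (b), for every $i$, and (c). Let $f'$ range over the finite set that Lemma 3 provides for $f$.

Consider two formal power series $H,H'$ of the form (1), over any field containing $\mathbb R$. Suppose that every element of $\mathcal A$ has the same value for both at the origin. Suppose also that some $J$ and some $f'$ are nonzero there for $H$.

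The functions $\phi_b$ in $J$, minus their constant terms, are formal coordinates for both series. By Cramer's rule and (5), differentiation in these coordinates preserves $\mathcal A[1/J]$. So each element of $\mathcal A$ has the same expansion in these coordinates for $H$ and for $H'$. Applying this to the $X_i\phi_b$ gives a formal change of variables $\psi$ that takes each $X_i$ to $X_i'$.

The series defined by $f$ is nonzero, so (b) and (c) hold over the fraction field of the power series ring. The block $\psi_i$ is annihilated by all $X_j$ with $j\ne i$. By (b), it depends only on $s_i$. With $g_i=D\psi_i^TD\psi_i$, we get
$$\nabla_i(H'\circ\psi)=g_i(s_i)\nabla_iH.$$
Symmetry of mixed derivatives and (c) give $g_i=cI$ for all $i$. The factor $c$ depends only on $s_1$ and also only on $s_2$, so it is constant. Differentiating $D\psi^TD\psi=cI$ shows that $\langle\partial_a\partial_b\psi,\partial_e\psi\rangle$ is antisymmetric in $b,e$. Being symmetric in $a,b$, it vanishes. Thus $\psi$ is linear.

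Let $\pi$ be any of the polynomials $\langle W_a,W_b\rangle$ or $\langle(DW_e)W_a,W_b\rangle$. We have shown that
$$J(H)f'(H)\,\big[\pi(H)\|\nabla H'\|^2-\pi(H')\|\nabla H\|^2\big]$$
vanishes at every field-valued zero of the ideal of $\mathcal R\otimes\mathcal R$ generated by $\phi(H)-\phi(H')$, $\phi\in\mathcal A$. The radical of an ideal is the intersection of the primes containing it, so a power of this polynomial lies in the ideal. Only finitely many $\phi$ are needed to express all these powers.

Let $U^0$ be a generic basis of the span of the functions occurring in the determinants $J$. Enlarge this span by the finitely many $\phi$ just found and by the entries of $dU^0\,W$. Extend $U^0$ generically to a basis $U$ of the larger space.

At a jet where some $J\neq0$, the choices with $du_1\wedge du_2=0$ have codimension $n-1\ge2$, and those with $du_j=0$ have codimension $n$. Counting dimensions of fibers, for a generic choice these degeneracies occur only on a set of jets of codimension at least two. Let $\mathcal Z$ be the union of this set, the common zeros of the $J$, those of the $f'$, and $\{\nabla H=0\}$. Then (i) holds.

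Outside $\mathcal Z$, the value of $U$ determines $dU^0\,W$ and all ratios $\pi/\|\nabla H\|^2$. The Gram matrix determines $W/\|\nabla H\|$ up to an orthogonal map. Since $W$ has rank $n$, the remaining data determine the rest of the normalized view. ∎

Let $\gamma(x)$ be the distance from the $q$-jet of $H$ at $x$ to $\mathcal Z$, truncated at $1$. We take $r>q$, so that $\gamma$ is $C$-Lipschitz.

For a set $I$ of $n$ indices of functions and a set $B$ of $n$ indices of fields, put $J_{IB}=\det(W_pu_a)_{p\in B,a\in I}$. Cramer's rule and (5) give $E^{IB}_a\in\mathfrak g$ with $E^{IB}_au_b=J_{IB}\delta_{ab}$ for $a,b\in I$. Define
$$\Delta_I=\sum_BJ_{IB}^2,\qquad E_a^I=\sum_BJ_{IB}E_a^{IB},\qquad\text{so that }E^I_au_b=\Delta_I\delta_{ab}.\tag{6}$$
Call $I$ a *steering chart* if $1,2\in I$ and $u_I$ is part of $U^0$. Outside $\mathcal Z$, some steering chart has $\Delta_I>0$, and every index $j$ lies in some $I$ with $\Delta_I>0$.

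We use Łojasiewicz's inequality [20]: if $a,b$ are continuous semialgebraic functions on a compact semialgebraic set and $a=0$ implies $b=0$, then $|b|^C\le C|a|$. Under Assumption 1, it shows that $\|\nabla H\|$, the least singular value of $W$, and the best $\Delta_I$ in each of the two statements above are at least $\gamma^C/C$. Applying it to pairs of jets $\mathsf j,\mathsf j'$ with entries bounded by $2$, Lemma 4(ii) gives
$$\Big(\gamma(\mathsf j)\gamma(\mathsf j')\min\big\{1,\min_{O\in O(n)}\|O\bar{\mathcal V}(\mathsf j)-\bar{\mathcal V}(\mathsf j')\|\big\}\Big)^C\le C\|U(\mathsf j)-U(\mathsf j')\|.\tag{7}$$

### C. Following boosted gradients at polynomial cost

A table *realizes* an $H$-dependent map $\Phi$ with accuracy $\xi$ if its entries have modulus at most $\xi$ and it takes every $x$ to within $\xi$ of $\Phi(x)$, for every $H$ satisfying Assumption 1.

We consider families of fields depending on $H$ and on parameters whose number and size are at most $\Lambda\ge2$. A family $Y$ is *cheap* if:

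- for each fixed $k$, and $r$ large enough in terms of $k$, we have $\|Y\|_{C^k}\le\mathrm{poly}(\Lambda)$;
- for $|t|\le1/\mathrm{poly}(\Lambda)$, the flow $e^{tY}$ can be realized with any accuracy $\xi<1$ at cost $\mathrm{poly}(\Lambda/\xi)$.

A family of functions $\phi$ is a *multiplier* if $\phi Z$ is cheap for every cheap $Z$. The next rules will be nested only a bounded number of times, so a single $r$ suffices.

**Lemma 5.** (i) Each $X_i$ is cheap. So are brackets of cheap fields, and linear combinations of members of finitely many cheap families in which the number of terms and the coefficients are at most $\mathrm{poly}(\Lambda)$.

(ii) Elements of $\mathcal A$ are multipliers. So are products and such linear combinations of multipliers.

(iii) Let $Y$ be cheap, and suppose that the derivatives of $e^{tY}$, $|t|\le1$, of each positive order are at most $\mathrm{poly}(\Lambda)$. If $\phi$ is a multiplier, so is $\phi\circ e^Y$.

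*Proof:* Suppose $k$ maps are each realized with accuracy $\xi$, and every composition of a final segment of them is $L$-Lipschitz. By telescoping, the concatenated table realizes their composition with accuracy $kL\xi$.

For (i), let $Y$ be the field in question and let $|\tau|\le1/\mathrm{poly}(\Lambda)$. Use, respectively, a single step of (2), the commutator of two flows of duration $|\tau|^{1/2}$ in the appropriate order, or the composition of the time-$\tau$ flows of the terms. Each gives a table of cost $\mathrm{poly}(\Lambda/|\tau|)$ that sends $x$ to
$$x+\tau Y(x)+O\big(\mathrm{poly}(\Lambda)|\tau|^{3/2}\big).$$
Repeating it $k=\mathrm{poly}(\Lambda/\xi)$ times with $\tau=t/k$ realizes $e^{tY}$. If $|t|\le\xi/\mathrm{poly}(\Lambda)$, use the empty table instead.

Part (ii) follows from (i) and (4), which holds for every field $Z$.

For (iii), put $\Psi=e^Y$. Composing short flows realizes $\Psi^{\pm1}$ at polynomial cost. The flow of the pullback $\Psi^*Z$ is $\Psi^{-1}e^{tZ}\Psi$, so pullback and pushforward by $\Psi$ preserve cheapness. Finally, $(\phi\circ\Psi)Z=\Psi^*(\phi\,\Psi_*Z)$. ∎

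Parts (i) and (ii), nested a bounded number of times, give only polynomials of bounded degree in $U$. Sharper functions will come from long flows that do not amplify errors exponentially.

**Lemma 6.** Let $J=J_{IB}$, $a\in I$ and $V=J^3E_a^{IB}$. For $|t|\le T$ with $T\geq1$, the derivatives of $e^{tV}$ of each positive order are at most $\mathrm{poly}(T)$.

*Proof:* Where $J=0$, both $V$ and $DV$ vanish. Along any other trajectory, $|\frac d{dt}J^{-2}|=2|E^{IB}_aJ|\le C_1$. If initially $J^{-2}>2C_1T$, then $\|DV\|\le CJ^2\le C/T$ throughout, and Gronwall's inequality bounds $De^{tV}$.

Otherwise $J^{-2}\le3C_1T$ throughout. Let $v(t)$ solve the variational equation with $\|v(0)\|=1$. Since $Vu_a=J^4$, we can write $v=\alpha V+\zeta$ with $du_a(\zeta)=0$. For $b\in I\setminus\{a\}$, the function $u_b$ is conserved, so $du_b(\zeta)=du_b(v)$ is constant. Hence $\|\zeta\|\le C/|J|$.

Differentiating $du_a(v)=\alpha J^4$ gives $\dot\alpha J^4=d(J^4)(\zeta)$. Thus $|\dot\alpha|\le C/J^2\le CT$. Also $|\alpha(0)|\le CT^2$, and therefore $\|v\|\le CT^2$.

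Each higher derivative solves the variational equation with a forcing term that is polynomial in the lower ones. Variation of constants completes the proof. ∎

Fix a cube that contains all possible values of $U$.

**Theorem 1.** Fix $w_1,\dots,w_p\in\mathfrak g$. There is a function $\ell$, depending on $H$, with $\gamma^C/C\le\ell\le C$ and the following property. Let $F_1,\dots,F_p$ be functions on the cube, bounded by $L$ and $L$-Lipschitz, and let $L,T,1/\xi\ge2$. Then some table of cost $\mathrm{poly}(LT/\xi)$, with entries of modulus at most $\xi$, takes every initial state $x(0)$ to the endpoint $x(T)$ of a Lipschitz path satisfying
$$\Big\|\dot x-\ell(x)\sum_{l}F_l(U(x))\,w_l(x)\Big\|\le\xi\quad\text{a.e.}\tag{8}$$
This holds for all $H$ under Assumption 1, with $r$ and the polynomial allowed to depend on the $w_l$.

*Proof:* Fix $j$. For a triple $(I,B,a)$ with $j\in I$ and $a\in I\setminus\{j\}$, take $J,V$ as in Lemma 6 and put $g_x(t)=J^4(e^{tV}x)$.

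Since $Vu_j=0$, the flow of the cheap field $\lambda(u_j-c)V$ is $x\mapsto e^{t\lambda(u_j(x)-c)V}x$. By Lemmas 5 and 6, the function $g_x(\lambda(u_j(x)-c))$ is a multiplier with parameters $\lambda,c$.

The profile $g_x$ is unknown to the designer of the table. However, it is nonnegative, bounded and $C$-Lipschitz. It is also the time derivative of the bounded function $u_a(e^{tV}x)$, so $\int g_x\le C$. Define
$$k_{j,x}(t)=\sum_{(I,B,a)}\Big(\int_0^1g_x(\tau t)\,d\tau\Big)^3,\qquad\ell(x)=\prod_{j=1}^M\int_{\mathbb R}k_{j,x}.$$
Then $0\le k_{j,x}(t)\le C(1+|t|)^{-3}$. Along the flow, $|J|$ changes by at most a factor of two during a fixed short time. Hence $\gamma^C/C\le\ell\le C$.

Extend each $F_l$ to a $CL$-Lipschitz function supported in a fixed larger cube. The kernels have bounded first moments, so
$$\int F_l(c)\prod_{j=1}^M\lambda\,k_{j,x}\big(\lambda(u_j(x)-c_j)\big)\,dc=\ell(x)F_l(U(x))+O(L/\lambda).$$
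Take $\lambda=CL/\xi$. Replace the integrals over $c$ and $\tau$ by Riemann sums of mesh $1/\mathrm{poly}(L/\xi)$. This gives a polynomially long linear combination of products of $3M$ multipliers. So there is a cheap field $Y$ uniformly within $\xi/2$ of $\ell\sum_lF_l(U)w_l$.

Realize $e^{\tau Y}$ with accuracy $\tau^2$, and repeat $T/\tau$ times. The piecewise linear interpolation of the resulting states satisfies $\dot x=Y(x)+O(\mathrm{poly}(L/\xi)\tau)$. An inverse-polynomial $\tau$ gives (8). ∎

From now on the $w_l$ are the fields $E^I_a$.

### D. Storing memory in the state

Given $\kappa\ge2$, choose a small $\nu=1/\mathrm{poly}(\kappa)$ such that, wherever $\gamma\ge1/(2\kappa)$, we have $\ell\ge\nu$ and some steering chart has $\Delta_I\ge4\nu$.

A *command* consists of a steering chart $I$ and a target $c\in\mathbb R^I$ in a fixed bounded set. It is *legal* at $x$ if
$$\gamma(x)\ge1/\kappa,\qquad\Delta_I(x)\ge2\nu,\qquad\|c-u_I(x)\|\le\nu^4.$$
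In that case $\|du_I(x)^{-1}\|\le C\nu^{-1/2}$. For $\nu$ small enough, every $y$ with $\|y-x\|\le\nu^2$ then satisfies
$$\ell(y)\Delta_I(y)\ge\nu^2,\qquad\|y-x\|\le\nu^{-1}\|u_I(y)-u_I(x)\|.\tag{9}$$

An *automaton* has $\Sigma$ memory values, each carrying a command, and a given initial value. In round $t$ it receives a reading $\hat U$ and computes a new memory value from $t$, $\hat U$ and the old value. It then issues the new value's command $(I,c)$. A *$\rho$-run* is a sequence of readings and positions such that
$$\|\hat U-U(x_t)\|\le\rho,\qquad\|x_{t+1}-x_t\|\le\nu^2,\qquad\|u_I(x_{t+1})-c\|\le\rho.$$

**Lemma 7.** For any automaton with $T$ rounds and any $\rho,\delta\in(0,1)$, there is a random table of cost $\mathrm{poly}(\kappa\Sigma T/(\rho\delta))$, with entries of modulus at most $\delta$, that has the following property. For every $H$ under Assumption 1 and every $s_0$, with probability at least $1-\delta$, the states of (2) at the ends of the rounds form a $\rho$-run, up to the first illegal command.

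*Proof:* Number the memory values $0,\dots,\Sigma-1$. Take small scales $\eta\le\min(\nu^4,\rho)/C$ and $\theta\le\eta/(10\Sigma)$. To *write* the value $\mu$ in $u_a$, drive $u_a$ to the nearest point of
$$o+\eta(\mathbb Z+\mu/\Sigma),$$
where $o$ is a fresh uniform random shift in $[0,\eta]$. To *decode* it later, round $u_a$ to the nearest point of $o+(\eta/\Sigma)\mathbb Z$. A reading is the center of the cell containing $U$ in a grid of mesh $\rho/M$, with another fresh uniform shift.

Each round consists of four instructions.

1. Decode the memory from $u_1$, take a reading, and write the new value in $u_2$. In the first round, use the initial value instead of decoding.
2. Decode it from $u_2$, and drive $u_a$ to $c_a$ for all $a\in I\setminus\{2\}$.
3. Decode it from $u_2$, and write it in $u_1$.
4. Decode it from $u_1$, and drive $u_2$ to $c_2$.

In all four, $(I,c)$ is the command of the new value. Each instruction is described by a field $\sum_{a\in I'}(c'_a-u_a)E_a^I$, where $I$, the subset $I'\subset I$ and the target $c'$ are functions of $U$. These functions are constant on the boxes cut out by the decoding, reading and rounding boundaries. Multiply the field by
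$$\min\{1,\ \mathrm{dist}(U,\text{boundary of its box})/\theta\}.$$
Its coefficients become $C/\theta$-Lipschitz. Apply Theorem 1 with duration $T'=C\nu^{-2}\log(1/\theta)$ and accuracy $\xi\le\min\{\delta,\theta/(CT')\}$.

Suppose the command is legal at $x_t$. As long as the path stays within $\nu^2$ of $x_t$, and $U$ stays at distance at least $\theta$ from the box boundary, (6) and (8) give
$$\dot u_a=\ell\Delta_I\,(c'_a-u_a)+O(\xi)\quad(a\in I'),\qquad\dot u_a=O(\xi)\quad(a\in I\setminus I').$$
By (9), $u_I$ stays within $\theta$ of the segment leading to its target and ends within $\theta$ of that target. We check that the two provisos persist.

During the round, $u_I$ moves by at most $C\nu^4$. By (9), the position moves by at most $C\nu^3<\nu^2$.

A written value is used only in the next two instructions, and neither drives the coordinate holding it. That coordinate stays within $3\theta$ of its code point, so it keeps the required distance from the decoding boundaries.

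During instruction 1, (9) shows that $U$ changes by at most $C\eta/\nu$. It therefore comes too close to a reading boundary with probability at most $C\eta/(\nu\rho)$.

A coordinate being written moves away from the nearest rounding boundary, up to an error $\theta$. It is safe unless it starts within $2\theta$ of that boundary, which has probability at most $4\theta/\eta$.

Both probability bounds hold because the fresh shifts are independent of the state at the start of the instruction. Choose first $\eta$ and then $\theta$, both inverse-polynomial, so that these probabilities sum to at most $\delta$ over all rounds. Each successful round ends with $\|u_I-c\|\le C\eta\le\rho$. ∎

### E. Reaching a near-global optimum

**Assumption 2.** The pair $(H,s_0)$ is *$\kappa_0$-conditioned*, where $\kappa_0\ge2$. That is, $\gamma(s_0)\ge1/\kappa_0$, and for all $R\ge1$ and $0<t<1$,
$$\mathrm{vol}\{x:\ \|x-s_0\|\le R,\ \gamma(x)\le t\}\le\kappa_0R^{n+1}t^{3/2}.\tag{10}$$

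**Theorem 2.** For every $\kappa_0$ and $\varepsilon$, there is a random table of cost $\mathrm{poly}(\kappa_0/\varepsilon)$, with entries of modulus at most $\varepsilon$, such that for every $(H,s_0)$ satisfying Assumptions 1 and 2, iteration (2) achieves (3) with probability at least $1-\varepsilon$.

*Proof:* We design an automaton that scans the ball, integrates the gradient along the way, and returns to the best point. It works in private coordinates $y=S_0(x-s_0)$, where $S_0=O/\|\nabla H(s_0)\|$. The orthogonal map $O$ will be determined by $H$, $s_0$ and the first reading.

**The path.** Let $p$ denote quantities bounded by $\mathrm{poly}(\kappa_0/\varepsilon)$. We have $1/p\le\|\nabla H(s_0)\|\le C$. Fix a polygon $\mathcal P$ that starts at $0$, has length and number of edges at most $p$, and is $\varepsilon/C$-dense in a sufficiently large ball of radius $p$. Draw $\zeta$ uniformly from the unit ball, independently of the shifts in Lemma 7. The planned path goes from $0$ to $\zeta$ and then follows $\zeta+\mathcal P$. Its image under $y\mapsto s_0+S_0^{-1}y$ contains a point whose value is at most $\varepsilon/2$ below the maximum in (3).

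We claim that $\gamma\ge2/\kappa$ on this image with probability at least $1-\varepsilon/2$, for some $\kappa=\mathrm{poly}(\kappa_0/\varepsilon)$. On the initial piece $\{\tau\zeta:\tau\le1/(C\kappa_0)\}$, this follows from $\gamma(s_0)\ge1/\kappa_0$.

On the rest, take $p\kappa$ fixed parameter values whose images are $1/(C\kappa)$-dense in the path. A violation forces $\gamma\le3/\kappa$ at one of these points. Given $S_0$, each of them has density at most $p$ and lies within distance $p$ of $s_0$. By (10), the probability of a violation is at most $p\kappa\cdot\kappa^{-3/2}$. This proves the claim. We also take $\kappa\ge p$.

**The automaton.** Subdivide the path into points $y_0=0,\dots,y_T$ with spacing at most $h$ and $T\le C\kappa/h$, where $T$ does not depend on $\zeta$. Below, $O(\cdot)$ hides factors $\mathrm{poly}(\kappa)$ that do not depend on $h$. Take $\rho=1/\mathrm{poly}(\kappa/h)$ small enough. In round $t$, with an intended displacement $v_t$ of length at most $h$, the automaton does the following.

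(i) It selects a jet with entries bounded by $2$ and $\gamma\ge1/\kappa$ whose value of $U$ is within $\rho$ of the reading. By (7), the normalized view of this jet is within $h^2$ of an orthogonal image of $\bar{\mathcal V}(x_t)$. In round $0$ this defines $O$.

(ii) For $t>0$, it applies to this view the similarity, with ratio in $[\kappa^{-C},\kappa^C]$, that best matches the $W$-part to the prediction stored in the previous round. The result is a view
$$(\hat W,D\hat W,d\hat U^0)=S_t\mathcal V(x_t)+O(h^2)$$
for some similarity $S_t$.

(iii) It picks the steering chart $I$ with the largest $\Delta_I$ at the selected jet, and issues the target $c=\hat U_I+d\hat U^0_I\,v_t$. It stores the prediction $\hat W+(D\hat W)v_t$.

(iv) It adds $\langle\hat W_1+\dots+\hat W_N,\,v_t\rangle$ to a running sum.

In the first $T$ rounds, $v_t=y_{t+1}-y_t$, and the automaton records the largest partial sum and its index $t^*$. In $T$ further rounds it retraces the path to $y_{t^*}$ and then uses $v_t=0$. Its boundedly many registers are rounded to precision $h^2$ and clipped to polynomial size, so $\Sigma=\mathrm{poly}(\kappa/h)$. Transitions left undefined by this description are arbitrary.

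**The errors.** Suppose that so far $\gamma(x_t)\ge1/\kappa$ and $\|S_tS_0^{-1}-I\|\le1/2$. By Lemma 4, $\Delta_I$ is a polynomial in $U$ for a steering chart, so it is estimated within $C\rho$. Also $\|c-u_I(x_t)\|=O(h)$. The command is therefore legal for small $h$. By (9) and Taylor's formula,
$$x_{t+1}-x_t=S_t^{-1}v_t+O(h^2).\tag{11}$$
The stored prediction is thus $S_tW(x_{t+1})+O(h^2)$. In the next round some admissible similarity matches it within $O(h^2)$, so the best one does too. The least singular value of $W$ is at least $1/\mathrm{poly}(\kappa)$, and hence
$$S_{t+1}S_t^{-1}=I+O(h^2).$$

Multiplying at most $2T$ such factors gives $S_tS_0^{-1}=I+O(h)$. Summing (11) then shows that the position is always within $O(h)$ of the image of the intended point. For $h=1/\mathrm{poly}(\kappa)$ small enough, both suppositions persist by induction.

Since $W_1+\dots+W_N=\nabla H$, the increment in (iv) equals
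$$\|\nabla H(s_0)\|^{-2}\big(H(x_{t+1})-H(x_t)\big)+O(h^2).$$
So $t^*$ maximizes $H(x_t)$ over the outward journey, up to $O(h)$. The final position is within $O(h)$ of $x_{t^*}$, and (3) follows for small $h$. Lemma 7 with $\delta=\varepsilon/2$ turns the automaton into the required table. ∎

It remains to show that Assumption 2 is typical. Let $Q$ be a linear combination of all real trigonometric monomials that have degree at most $q$ in each coordinate and involve only agents of a single closed neighborhood. Its coefficients are independent and uniform on a fixed interval about $0$. The interval is small enough that $Q$ and its derivatives up to order $r$ are bounded by $1$. Note that $Q$ has the form (1).

**Theorem 3.** Let $H$ be any smooth function of the form (1) whose partial derivatives of orders $1,\dots,r$ are bounded by $1$. Let $s_0$ be arbitrary.

(i) For $0<\sigma\le1$, the pair $(H+\sigma Q,s_0)$ fails to be $\kappa_0$-conditioned with probability at most $C\sigma^{-C}/\kappa_0$. In particular, it is almost surely $\kappa_0$-conditioned for some $\kappa_0$.

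(ii) For every $\varepsilon$ there is a random table of cost $\mathrm{poly}(1/\varepsilon)$, independent of $H$, $Q$ and $s_0$, such that iteration (2) applied to $H+\varepsilon Q/4$ achieves (3) for $H$ with probability at least $1-\varepsilon$.

*Proof:* The linear map from the coefficients of $Q$ to its $q$-jet at a point $x^0$ is onto, as the products $\prod_a\sin^{\alpha_a}(x_a-x_a^0)$ show. By periodicity and compactness, it has a right inverse that is bounded uniformly in $x^0$. So the jet of $H+\sigma Q$ at any point has density at most $C\sigma^{-C}$.

Within a fixed ball, the $t$-neighborhood of a real algebraic set of codimension at least two has volume at most $Ct^2$ [21]. Therefore
$$\Pr(\gamma(x)\le t)\le C\sigma^{-C}t^2$$
for every $x$. This handles the condition at $s_0$. It also bounds the expected volume in (10) by $C\sigma^{-C}R^nt^2$. Up to a constant factor, it suffices to check (10) for dyadic $R$ and $t$. Markov's inequality bounds the total failure probability by
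$$C\sigma^{-C}\kappa_0^{-1}\sum_{R,t\text{ dyadic}}R^{-1}t^{1/2}\le C\sigma^{-C}/\kappa_0.$$

For (ii), take $\sigma=\varepsilon/4$ and $\kappa_0=2C\sigma^{-C}/\varepsilon$. Apply Theorem 2 with accuracy $\varepsilon/2$. Passing from $H+\sigma Q$ to $H$ loses at most $2\sigma$. ∎

### F. Discussion

*1) A power of $1/\varepsilon$ is necessary.* We use the classical hidden-peak argument [22]. There are at least $\varepsilon^{-m/r}/C$ bumps in the variable $s_1$, of height $2\varepsilon$, with disjoint supports near $s_{1,0}$ and derivatives up to order $r$ bounded by one. Until an iterate enters a given bump, the trajectory is the one for $H=0$, with or without $Q$. So any table as in Theorem 3(ii) has length at least $\varepsilon^{-m/r}/C$ for small $\varepsilon$.

*2) Small steps must sometimes be negative.* Let $\nabla H$ be $L$-Lipschitz, and let all step sizes lie in $[0,1/L]$. Then $H$ is nondecreasing along each error-free step of (2). The state cannot leave its connected component of $\{H\ge H(s_0)\}$.

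*3) The role of randomness.* The table is drawn once, off-line, and no noise has to be added to the state. By averaging, for any probability distribution on the pairs $(H,s_0)$ of Theorem 2, some deterministic table succeeds with probability at least $1-\varepsilon$.

*4) Limitations.* The exponents and the order $r$ depend on the network and have not been estimated. The guarantee concerns the final state. Intermediate states may be poor and may leave the ball in (3). Agents that can store data can search a grid far faster. The point of the result is that, on a fixed network and for generic objectives, giving up memory and adaptive step sizes keeps the complexity polynomial.

## IV. Application to coverage control

For $N\ge3$ sensors in the plane, the coverage objective of [1], [3] is
$$H(s)=\int_FR(y)\Big[1-\prod_{i=1}^N\big(1-p_i(y,s_i)\big)\Big]dy.$$
Let $L\ge1$. Assume that $F$ and the initial positions lie in a disc of radius $L$, and that $R\ge0$ with $\int_FR\le1$. Assume that the sensing functions $p_i\in[0,1]$ are smooth, have $s_i$-derivatives up to order $r$ bounded by $L$, and vanish for $\|y-s_i\|>L$. The sensors may move anywhere in the plane. Take $\mathcal G$ complete.

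**Corollary 1.** For fixed $N$, there is a random table of length $\mathrm{poly}(L/\varepsilon)$, independent of $F$, $R$, the $p_i$ and the initial positions, with the following property. With probability at least $1-\varepsilon$, gradient ascent on $H+\varepsilon Q/4$ ends at a configuration whose coverage is within $\varepsilon$ of the global maximum.

*Proof:* The derivatives of $H$ up to order $r$ are bounded by $L'=CL^N$. A sensor farther than $2L$ from the center of the disc detects nothing, and moving it to the center cannot lower $H$. So a global maximizer lies within $CL\le L'$ of $s_0$. Apply Theorem 3(ii) to $H/L'$ with accuracy $\varepsilon/L'$, and divide the step sizes by $L'$. ∎

**Remark 1.** The density $R$ needs no regularity, and the sensors may differ from one another. The discontinuous visibility model of [1] is covered only after smoothing. Obstacles that restrict motion are not covered. With the complete graph, evaluating $\nabla_iQ$ requires the positions of all agents.

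## V. Conclusion

On a fixed connected network of at least three agents with unconstrained states, preset signed step sizes can supply the exploration, comparison and return that a boosting scheme performs explicitly. They reach a near-global optimum of any sufficiently smooth objective, after a small random perturbation, in polynomially many iterations. It remains open to find the best exponent, to keep all iterates inside a non-convex feasible space, and to obtain a polynomial bound when all agents share the same step size.
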